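# Ruling Out an Export Industry for Every Endowment Is Undecidable: The Case of Fixed-Charge Plants and Algebraic Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mean-variance export model of Massol and Banal-Estañol (2014), countries share technologies and prices and differ in their resource endowment. A technology that is missing from many countries' efficient frontiers is thus a candidate for being ruled out everywhere. We prove that no algorithm can decide, in general, whether it may be. The result holds with one resource, a fixed number of goods, fixed-plus-linear plant costs, a positive definite covariance matrix and real algebraic data. In particular, the range of endowments that must be examined has no computable bound. With several resources, undecidability holds for rational data, and also for the portfolios obtained by varying risk aversion. In contrast, with one resource, the same costs and a given risk aversion, one can decide whether some endowment requires the technology.

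**Keywords:** OR in natural resources; mean-variance portfolio model; efficient frontier; parametric integer programming; undecidability.

## 1. Introduction

A resource-rich country can process its resource in several industries, each with its own plant sizes, costs and price risk. Massol and Banal-Estañol (2014), hereafter MB, model this choice as a mean-variance portfolio problem and give a reformulation that can be solved in practice. They apply it to nine gas-rich countries, using one table of technologies and prices. Gas-to-liquids plants appear on none of the nine frontiers. MB caution that this finding may depend on the countries chosen.

This paper asks how far findings of that kind can be extended. In the model, a country's frontier depends on the country through a single number, its endowment. One might therefore expect some finite computation to show whether a technology is inefficient for all endowments. We call this the screening problem.

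Our first contribution is to prove that the screening problem is undecidable for real algebraic data. From any Diophantine equation, we construct a table with one resource, fixed-plus-linear plant costs and a distinguished good. If the equation has no solution, that good belongs to no Pareto-efficient portfolio of any country. If it has one, banning the good removes a point from the frontier for a set of endowments of positive density. Every industry in the construction satisfies the plant-size condition under which MB's reformulation applies.

Our second contribution concerns several unrelated resources, an extension that MB mention in their footnote 7. There, rational data suffice, and undecidability also holds for the portfolios that maximize a mean-variance utility for some risk aversion.

Our third contribution is a positive counterpart for the one-resource tables of the first result. Once risk aversion is fixed, an algorithm decides whether there is an endowment at which every optimal portfolio contains the good.

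The hardness results that we know for single-period portfolio selection with discrete features concern decidable problems (e.g., Bienstock, 1996; Mansini and Speranza, 1999; Gondauri, 2026). To our knowledge, these are the first undecidability results for a single-period mean-variance model. They are worst-case results, and they do not contradict MB's findings for natural gas.

Section 2 reviews the background. Section 3 gives the model and the main result, and Section 4 describes the construction. Section 5 examines screening based on utility maximization, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. Background

### 2.1 Solving one instance

With fixed-plus-linear costs, a country's utility maximization is a convex quadratic program with one integer variable per good. For rational data and a fixed number of goods, it can be solved in polynomial time (Del Pia, 2023). Even indefinite integer quadratic programs over polytopes are now known to be polynomial in fixed dimension (Ari and Hildebrand, 2026). The difficulty studied here comes from considering all endowments at once.

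### 2.2 Deciding a family of instances

For rational linear models, questions about all right-hand sides are decidable, because the first-order theory of mixed real-integer linear arithmetic is decidable (Weispfenning, 1999; see also Eisenbrand and Shmonin, 2008). Integer linear systems also remain decidable when one integer parameter multiplies the variables (Mansutti and Starchak, 2025).

The closest negative results are those of Jeroslow (1973) and Hieronymi et al. (2021). The former uses systems of nonconvex quadratic constraints. The latter concerns linear sentences with an algebraic coefficient of degree at least three and four alternating blocks of quantifiers. Both allow many freely chosen constraints. The export model offers one resource constraint, plant-size bounds and one strictly convex quadratic. Our task is to make the efficiency requirement supply the missing constraints.

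### 2.3 Results used in the proofs

Let $\mathbb N=\{0,1,2,\dots\}$. A Diophantine equation is a polynomial equation with integer coefficients, to be solved in $\mathbb N$. We use three classical theorems.

- **Davis–Putnam–Robinson–Matiyasevich** (see Matiyasevich, 1993). Solvability of Diophantine equations is undecidable, even for a suitable fixed number of unknowns and a fixed bound on the degree.
- **Tarski (1951).** First-order sentences about the ordered field of real numbers, with real algebraic coefficients, are decidable.
- **Kronecker** (see Hardy and Wright, 1979, Ch. XXIII). For irrational $\omega>0$, the set $\mathbb N-\omega\mathbb N$ is dense in $\mathbb R$. If $\Gamma\subset\mathbb Z^d$ is a full-rank lattice and $h\in\mathbb R^d$, the closure of $\{Ph:P\ge P_1\}+\Gamma$ is $\mathcal H+\Gamma$ for every $P_1$. Here $\mathcal H$ is the smallest rational subspace containing $h$.

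## 3. Model

### 3.1 General setup

There are $m$ goods. A plant for good $i$ processes a flow in $[a_i,b_i]$, which is the range $[\underline Q_i,\overline Q_i]$ of MB. We assume that $b_i$ is an integer and that $0<2a_i\le b_i$. A plant of size $x$ costs $K_i+v_ix$, with $K_i,v_i>0$. This is the cost specification of MB's Section 4.2 with zero elasticity of the investment cost and a linear operating cost.

Unit revenues have mean $\bar R$ and a positive definite covariance matrix $\Phi$. We write $r_i=\bar R_i-v_i$ and call these data a *fixed-charge table*. A table is *algebraic* if its entries are real algebraic numbers, each given by a polynomial and an isolating interval.

Given an endowment $P$, a *portfolio* is a vector $q$ with
$$\sum_i q_i=P,\qquad q_i\in\{0\}\cup[a_i,\infty).$$
As in MB's Proposition 1, a flow $q_i\ge a_i$ can be split equally among $\lceil q_i/b_i\rceil$ plants, and fewer plants cannot process it. The expected return and the risk are therefore
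$$E(q)=\sum_i\big(r_iq_i-K_i\lceil q_i/b_i\rceil\big),\qquad V(q)=q^T\Phi q. \tag{1}$$
The set of portfolios is compact and $E$ is upper semicontinuous.

A portfolio is *efficient* if no portfolio with the same endowment has at least its return and at most its risk, with one inequality strict. This is the Pareto notion underlying MB's gauging problem (P2). Their problem (P1) maximizes the utility $E-\frac{\lambda}{2}V$. For $\lambda>0$ its solutions are efficient, but they need not exhaust the efficient portfolios.

### 3.2 The screening problem

A good $g$ is *used* at $P$ if some efficient portfolio has $q_g>0$. It is *needed* at $P$ if some efficient risk-return pair is attained only by portfolios with $q_g>0$. A needed good is used.

**Proposition 1:** *From a Diophantine equation $D$, one can compute an integer $k\ge1$ and a family of fixed-charge tables $\mathcal T(\omega)$, $0<\omega<1$, with a distinguished good $g$. Plant sizes and costs are rational constants. The entries of $\bar R$ and $\Phi$ are polynomials in $\omega$ with rational coefficients. The number of goods depends only on the number of unknowns of $D$ and a bound on its degree. Moreover:*

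*(i) If $D$ has no solution, then $g$ is not used at any endowment, for any $\omega$.*

*(ii) Suppose that $D$ has a solution and that $\omega_0\in(0,1)$ is not a root of a nonzero integer polynomial of degree at most $k$. Then there are a neighborhood $\Omega$ of $\omega_0$, a nonempty open interval $J\subset(0,1)$ and a number $P_0$ with the following property. For every $\omega\in\Omega$, the good $g$ is needed at every $P\ge P_0$ whose fractional part lies in $J$.*

**Corollary 1:** *There is a constant $m$ such that the following statements hold for fixed-charge tables with $m$ goods. They also hold with "needed" in place of "used".*

*(i) No algorithm decides, from an algebraic table, whether a given good is used at some endowment.*

*(ii) There is no computable function $\bar P$ of an algebraic table such that every good used at some endowment is used at an endowment at most $\bar P$.*

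*(iii) No algorithm decides, from a family of tables with entries in $\mathbb Q[\omega]$, whether a given good is used for some rational $\omega\in(0,1)$ and some endowment.*

Statement (ii) limits what country studies can establish. Even the exact frontiers for all endowments up to a computed threshold do not suffice in general. Statement (iii) shows that the difficulty persists for rational tables when one parameter of the price model is known only to lie in an interval.

Economies of scale are essential. If all $K_i$ were zero, the screening problem would be a first-order sentence over the reals, and Tarski's theorem would decide it.

## 4. Construction of the tables

### 4.1 From an equation to a list of tests

We first replace $D$ by inequalities in which the only products involve one real number $t$. The proof stores several integers as the digits of one number. This is a classical device in work on Hilbert's tenth problem (Matiyasevich, 1993), and we claim no novelty for this preparatory step.

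**Lemma 1:** *From $D$ one can compute integers $k\ge1$, $L\ge4$ and $B=8L$, and polynomials*
$$T_l(t,y)=1+\mu_lt+\mu_l't^2+H_l(y)+tF_l(y),\qquad l=1,\dots,L. \tag{2}$$
*Here $\mu_l,\mu'_l$ are rational, and $H_l,F_l$ are linear forms in $y\in\mathbb R^k$ whose coefficients are affine in $\omega$ with rational coefficients. The numbers $k$ and $L$ depend only on the number of unknowns of $D$ and a bound on its degree. Furthermore, $T_1=T_2=(1-t)\big(1-\frac{t}{B-1}\big)$, and:*

*(a) If all $T_l(t,y)\ge0$ for some $\omega$, some $t\in[B-1,B]$ and some $y\in\mathbb N^k$, then $D$ has a solution.*

*(b) If $D$ has a solution and $\omega>0$ is irrational, then all $T_l(t,y)>0$ for some $t\in(B-1,B)$ and some $y\in\mathbb N^k$.*

### 4.2 Processing technologies

Put $s_l=L+l$. Table 1 lists the $k+2L+2$ goods. We call $g$, the $f_l$ and the $p_l$ the *test goods*. Among them, $g$ and the $f_l$ are *flexible*, because idle capacity is cheapest in their plants.

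**Table 1. The goods of $\mathcal T(\omega)$**

| Good | Minimum size $a_i$ | Maximum size $b_i$ | $\gamma_i$ | $A_i$ |
|---|---|---|---|---|
| Bulk good $0$ | $1/2$ | $1$ | $1$ | $4$ |
| Counter $i=1,\dots,k$ | $1/2$ | $1$ | $1+\omega^i$ | $4$ |
| Distinguished good $g$ | $4L$ | $B$ | $3$ | $1$ |
| Rival $f_l$, $l=1,\dots,L$ | $1$ | $B-s_l$ | $3$ | $1$ |
| Partner $p_l$, $l=1,\dots,L$ | $1$ | $s_l$ | $3$ | $4$ |

We set $K_i=A_ib_i$, $v_i=1$ and $r_i=\gamma_i+A_i$. Writing $\iota_i(q)=b_i\lceil q_i/b_i\rceil-q_i$ for idle capacity, we obtain
$$E(q)=\gamma^Tq-I(q),\qquad I(q)=\sum_iA_i\,\iota_i(q). \tag{3}$$

### 4.3 Revenue risk

We describe the flows of all goods other than the bulk good by the linear coordinates
$$y_i=q_i,\qquad x_0=q_g,\qquad x_l=q_{f_l}+q_{p_l},\qquad z_l=q_{p_l}/s_l .$$
Let $\eta=1/(2L)$. Let $G$ be the symmetric matrix indexed by $0,\dots,L$ with unit diagonal, $G_{0l}=\eta$ for $l\ge1$, $G_{12}=\eta-1$, and zeros elsewhere. Define the quadratic forms
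$$\hat T_l(z_l,x_l,y)=z_l^2+\mu_lz_lx_l+\mu_l'x_l^2+z_lH_l(y)+x_lF_l(y),$$
$$W(q)=x^TGx+\|y\|^2+\theta\sum_{l=1}^L\hat T_l(z_l,x_l,y),\qquad V(q)=(\gamma^Tq)^2+\varepsilon W(q). \tag{4}$$
The small positive rationals $\theta$ and $\varepsilon$ are chosen in Appendix A. Equation (4) defines $\Phi$.

### 4.4 How the construction works

A plant of good $g$ with size $t$ can be replaced by a full plant of $p_l$ and a plant of $f_l$ with size $t-s_l$, at no loss of return. If no other test plant is present, risk changes by exactly $\varepsilon\theta T_l(t,y)$. An efficient portfolio containing $g$ must therefore pass every test. The matrix $G$ excludes other test plants. The counters must be integers, since otherwise one could fill a counter plant with flow taken from $g$ and improve both criteria.

Conversely, suppose that all tests hold strictly, and add many plants of the bulk good. The term $(\gamma^Tq)^2$ then forces any competing portfolio to have almost the same value of $\gamma^Tq$. Because $1,\omega,\dots,\omega^k$ are linearly independent over $\mathbb Q$, this fixes the number of plants of every counter. Only the $L$ replacements above remain, and each of them increases risk.

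## 5. Screening by utility maximization

### 5.1 Several resources

Suppose that the goods are divided into groups. Each group processes its own resource and has its own constraint $\sum q_i=P_j$. Return, risk and efficiency are defined as before.

**Proposition 2:** *From a Diophantine equation $D$, one can compute a fixed-charge table with rational entries, several resources and a distinguished good $g$ such that:*

*(i) If $D$ has no solution, no efficient portfolio contains $g$, whatever the endowments.*

*(ii) If $D$ has a solution, there are endowments at which every maximizer of $E-\frac\lambda2V$ contains $g$, for all sufficiently small $\lambda>0$.*

*Consequently, for a suitable fixed number of goods and resources, it is undecidable whether $g$ belongs to an efficient portfolio for some endowments. It is also undecidable whether $g$ belongs to some utility maximizer, or to all of them, for some endowments and some $\lambda>0$.*

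### 5.2 One resource and a given risk aversion

**Proposition 3:** *There is an algorithm that takes an algebraic fixed-charge table with one resource, a good $g$ and an algebraic $\lambda>0$, and decides whether there is a feasible endowment at which every maximizer of $E-\frac\lambda2V$ contains $g$.*

Table 2 gathers these results.

**Table 2. Deciding whether banning a good can hurt some country (fixed-charge tables)**

| Resources | Endowments | Criterion | Data | Status |
|---|---|---|---|---|
| Any number | Bounded range | Efficient frontier | Algebraic | Decidable (Tarski) |
| One | All | Utility, given $\lambda$ | Algebraic | Decidable (Proposition 3) |
| One | All | Efficient frontier | Algebraic | Undecidable (Corollary 1) |
| Several | All | Efficient frontier, or utility for all $\lambda>0$ | Rational | Undecidable (Proposition 2) |

## 6. Concluding remarks

With one resource, fixed-charge plants and algebraic data, a technology can be screened over all endowments for a planner with a given risk aversion. No algorithm does the same for the whole efficient frontier, however quickly each country's problem is solved. MB's caution about country-specific findings thus cannot be removed by any general method.

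The result has limits. Our tables use many goods and contain exact coincidences among the test goods. We give no lower bound on the loss caused by banning $g$. Three one-resource cases remain open: a single rational table, utility maximizers with $\lambda$ left free, and power-law costs with all elasticities strictly between zero and one.

## References

Ari, C., Hildebrand, R., 2026. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889.

Bienstock, D., 1996. Computational study of a family of mixed-integer quadratic programming problems. *Mathematical Programming*, 74(2), 121–140.

Del Pia, A., 2023. Convex quadratic sets and the complexity of mixed integer convex quadratic programming. arXiv:2311.00099.

Eisenbrand, F., Shmonin, G., 2008. Parametric integer programming in fixed dimension. *Mathematics of Operations Research*, 33(4), 839–850.

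Gondauri, D., 2026. Structural complexity of one-factor sparse portfolio selection: Exact algorithms, parameterized hardness, and restricted circuit lower bounds. arXiv:2609.17626.

Hardy, G.H., Wright, E.M., 1979. *An Introduction to the Theory of Numbers*, fifth ed. Oxford University Press, Oxford.

Hieronymi, P., Nguyen, D., Pak, I., 2021. Presburger arithmetic with algebraic scalar multiplications. *Logical Methods in Computer Science*, 17(3).

Jeroslow, R.G., 1973. There cannot be any algorithm for integer programming with quadratic constraints. *Operations Research*, 21(1), 221–224.

Mansini, R., Speranza, M.G., 1999. Heuristic algorithms for the portfolio selection problem with minimum transaction lots. *European Journal of Operational Research*, 114(2), 219–233.

Mansutti, A., Starchak, M.R., 2025. One-parametric Presburger arithmetic has quantifier elimination. *Proceedings of MFCS 2025*. arXiv:2506.23730.

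Massol, O., Banal-Estañol, A., 2014. Export diversification through resource-based industrialization: The case of natural gas. *European Journal of Operational Research*, 237(3), 1067–1082.

Matiyasevich, Y., 1993. *Hilbert's Tenth Problem*. MIT Press, Cambridge, MA.

Tarski, A., 1951. *A Decision Method for Elementary Algebra and Geometry*, second ed. University of California Press, Berkeley.

Weispfenning, V., 1999. Mixed real-integer linear quantifier elimination. *Proceedings of ISSAC 1999*, 129–136.

## Appendix A – Mathematical Proofs

### Proof of Lemma 1

**STEP #1 (digits).** Introduce one unknown for each monomial up to the degree bound. Then $D$ becomes an equivalent finite system in $u\in\mathbb N^n$. Its equations have the form $\ell\big((u_j),(u_iu_j)\big)=0$, with $\ell$ affine and with integer coefficients.

Take variables $w_{ij}\in\mathbb N$ for $0\le i,j\le n$ and a real $\tau\ge0$. Put $\pi_i=\sum_{j=0}^nw_{ij}\tau^{3j+1}$, and consider the system
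$$\begin{aligned}
&\tau\le\tfrac14,\qquad \tau w_{ij}\le1\quad(i\ge0,\ j\ge1),\\
&|\pi_0-1|\le\tau^{3n+4},\qquad |\pi_i-w_{0i}|\le\tau^{3n+4}\quad(i\ge1),\\
&\big|\ell\big((w_{0j})_{j\ge1},(w_{ij})_{i,j\ge1}\big)\big|\le\tfrac12\quad\text{for each }\ell .
\end{aligned}\tag{5}$$

Suppose that (5) holds. The condition on $\pi_0$ gives $\tau>0$. Fix $i\ge1$ and put $d_j=w_{ij}-w_{0i}w_{0j}$. Then
$$\Big|\sum_{j=0}^nd_j\tau^{3j+1}\Big|=\big|(\pi_i-w_{0i})-w_{0i}(\pi_0-1)\big|\le2\tau^{3n+3}\le\tfrac18\tau^{3n+1}.$$
The $d_j$ are integers, and $|d_j|\le\tau^{-2}$ for $j\ge1$. If $j$ were the first index with $d_j\ne0$, the left-hand side would be at least
$$\tau^{3j+1}\Big(1-\frac{\tau}{1-\tau^3}\Big)>\tfrac12\tau^{3n+1}.$$
Hence all $d_j$ vanish. Each $\ell$ takes an integer value, so that value is zero. Thus $u_j=w_{0j}$ solves the system.

Conversely, let $u$ be a solution. Choose an integer $w_{00}$ larger than $4$, every $u_j$ and every $u_iu_j$. Put $w_{0j}=u_j$ for $j\ge1$, and $w_{ij}=u_iw_{0j}$ for $i\ge1$, $j\ge0$. Let $\tau$ be the positive root of $\pi_0=1$. Then $\tau\le1/w_{00}$ and $\pi_i=u_i$, so every inequality in (5) is strict.

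**STEP #2 (degree one in $\tau$).** After splitting the absolute values, each inequality in (5) reads $\sum_{\nu=0}^{d}\tau^\nu\Lambda_\nu(w)\ge0$. Here $d=3n+4$ and the $\Lambda_\nu$ are affine with rational coefficients. Using new real variables $X_1,\dots,X_d$ and $X_0=X_{d+1}=0$, replace it by
$$\Lambda_\nu(w)+\tau X_{\nu+1}-X_\nu\ge0,\qquad \nu=0,\dots,d. \tag{6}$$
Multiplying by $\tau^\nu$ and adding recovers the original inequality. If the original inequality is strict, define $X_\nu=\Lambda_\nu+\tau X_{\nu+1}-\delta$ for $\nu=d,\dots,1$. For small $\delta>0$, all of (6) is then strict.

Now substitute $X=y'-\omega y''$ for each real variable, with new variables $y',y''\in\mathbb N$. A solution of the new system still gives a solution of (5). For irrational $\omega>0$, density shows that strict solvability is preserved.

**STEP #3 (normalization).** Let $L-4$ be the number of inequalities obtained. Put $B=8L$ and $\tau=B-t$. Collect all integer variables in a vector $y$, with one extra coordinate $y_k$. Define $T_1$ and $T_2$ as in the statement, and put
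$$T_3=1-\tfrac23y_k,\qquad T_4=1+t(y_k-1).$$
For $t\ge B-1$ and $y_k\in\mathbb N$, the conditions $T_3,T_4\ge0$ force $y_k=1$. For $y_k=1$ and $t>B-1$, all of $T_1,\dots,T_4$ are positive.

Each remaining inequality reads $h(y)+tf(y)\ge0$, with $h$ and $f$ affine and $h(0),f(0)$ rational. Add $(1-h(0))(1-y_k)$ to its left-hand side. This gives the form (2) and changes nothing when $y_k=1$. Statements (a) and (b) now follow from Steps #1 and #2. *Q.E.D.*

### Proof of Proposition 1

**STEP #1 (the covariance matrix).** The block of $G$ indexed by $1,\dots,L$ has eigenvalues $\eta$, $2-\eta$ and $1$. Its Schur complement is $1-2\eta-(L-2)\eta^2>0$. Hence $G$ is positive definite. Inspection also gives
$$G_{1j}+G_{2j}-2G_{0j}\le-\eta\qquad(j=0,\dots,L). \tag{7}$$

Substitute $z=\theta^{-1/2}\tilde z$ in $W$. As $\theta\to0$, the coefficients of the resulting form tend to those of $x^TGx+\|y\|^2+\|\tilde z\|^2$, uniformly for $\omega\in[0,1]$. Choose a positive rational $\theta\le1/B$ for which $W$ is positive definite in $(x,y,z)$ for all $\omega\in[0,1]$. Such a $\theta$ can be found by trial, using Tarski's theorem.

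Let $\bar W$ be a rational bound on the absolute values of the entries of the matrix of $W$ in the coordinates $q$, valid for all these $\omega$. Put $\varepsilon=1/(4\bar W)$. Since $\gamma_0\neq0$, the form $V$ is positive definite.

**STEP #2 (an efficient portfolio containing $g$ passes the tests).** Let $q$ be efficient with $q_g>0$. Split $q_g$ equally among $\lceil q_g/B\rceil$ plants, each of size $t\in[4L,B]$. Remove one of these plants, and let $(x,y,z)$ be the coordinates of what remains. Form $q^l$ by adding $t-s_l$ to good $f_l$ and $s_l$ to good $p_l$. Since $1\le t-s_l\le B-s_l$, each addition fits in one plant, and $q^l$ is a portfolio.

From $q$ to $q^l$, the term $r^Tq$ increases by $4(t-s_l)+7s_l-4t=3s_l$. Fixed charges increase by at most $(B-s_l)+4s_l-B=3s_l$. Thus $E(q^l)\ge E(q)$. Also $\gamma^Tq^l=\gamma^Tq$. Efficiency therefore requires $\Delta_l:=W(q^l)-W(q)\ge0$, where
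$$\Delta_l=2t\big((Gx)_l-(Gx)_0\big)+\theta\big[\hat T_l(z_l+1,x_l+t,y)-\hat T_l(z_l,x_l,y)\big]. \tag{8}$$

For $l=1,2$ we have $\hat T_l=(z_l-x_l)\big(z_l-\frac{x_l}{B-1}\big)$. Since $0\le z_l\le x_l$, both factors have absolute value at most $x_l$. Their increments in (8) have absolute values at most $B-1$ and $1$. The bracket is thus at most $B(x_l+1)$.

Let $\sigma=\sum_jx_j$. If $\sigma>0$ then $\sigma\ge1$, because all test goods have minimum size at least one. Using (7) and $2t\eta\ge4$, we would get
$$\Delta_1+\Delta_2\le-4\sigma+\theta B(\sigma+2)\le-\sigma<0 .$$
Hence $x=0$ and $z=0$, and so $q_g=t$. Equation (8) becomes $\Delta_l=\theta T_l(t,y)$, so all $T_l(t,y)\ge0$. As $t>1$, the test $T_1$ gives $t\ge B-1>a_g$.

**STEP #3 (the counters are integers).** Suppose that $y_i\notin\mathbb N$. Move a small flow from $g$ to counter $i$. This is feasible and requires no new plant. Return increases, because $r_i\ge5>4=r_g$.

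We have $\gamma^Tq\ge P$ and $\gamma_i\le2$. The derivative of risk in this direction is therefore
$$2(\gamma_i-3)\gamma^Tq+\varepsilon(\partial_iW-\partial_gW)\le-2P+4\varepsilon\bar WP=-P<0 .$$
This contradicts efficiency. Hence $y\in\mathbb N^k$, and Lemma 1(a) shows that $D$ has a solution. This proves (i).

**STEP #4 (a candidate portfolio).** Under the assumptions of (ii), $\omega_0$ is irrational. Take $(t_0,y)$ from Lemma 1(b) for $\omega_0$. Let $q=q(N,t)$ allocate $N\in\mathbb N$ to the bulk good, $y$ to the counters, $t$ to $g$, and nothing to the other goods. Its endowment is $N+\sum_iy_i+t$.

We claim the following, for $N$ large and $(t,\omega)$ close to $(t_0,\omega_0)$: no portfolio $q'\ne q$ with this endowment satisfies both $E(q')\ge E(q)$ and $V(q')\le V(q)$. The claim implies that $q$ is efficient and that $g$ is needed. It therefore proves (ii), with $J$ a small interval around the fractional part of $t_0$.

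Suppose that the claim fails. Then such portfolios $q'$ exist along a sequence with $N\to\infty$ and $(t,\omega)\to(t_0,\omega_0)$. Put $\tau=B-t\in(0,1)$ and $\iota'_i=\iota_i(q')$. We have $I(q)=\tau$. Capacities are integers, so $\sum_i\iota_i'\in\tau+\mathbb N$. By (3),
$$\xi:=\gamma^Tq'-\gamma^Tq\ \ge\ I(q')-\tau=\Big(\sum_i\iota'_i-\tau\Big)+3\sum_{i:\,A_i=4}\iota'_i\ \ge0 . \tag{9}$$
Since $\gamma^Tq\ge N$, the inequality $V(q')\le V(q)$ gives
$$2N\xi+\varepsilon W(q')\le\varepsilon W(q)=\varepsilon\big(t^2+\|y\|^2\big). \tag{10}$$

Thus $\xi\to0$, and the flows of $q'$ outside the bulk good stay bounded. Pass to a subsequence on which the corresponding plant numbers are constant. By (9), eventually $\sum_i\iota'_i=\tau$, so $q$ and $q'$ have the same total capacity. By (9) again, the idle capacity of $q'$ outside the flexible goods tends to zero.

**STEP #5 (identifying the competitor).** Let $d_i$ be the capacity of counter $i$ in $q'$ minus its capacity in $q$. Let $d$ be the corresponding difference for all test goods together. These are constant integers, and the difference for the bulk good is $-d-\sum_id_i$. Therefore
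$$\xi=2d+\sum_{i=1}^kd_i\omega^i+\sum_{i=0}^k(3-\gamma_i)\iota'_i .$$
In the limit, $2d+\sum_id_i\omega_0^i=0$. By the assumption on $\omega_0$, all these integers vanish.

So $q'$ has the same bulk and counter plants as $q$, and its test plants have total capacity $B$. One of them is flexible, because $\tau$ tends to $B-t_0>0$. There are two cases.

*The flexible plant produces some $f_l$.* The remaining test capacity is $s_l\le2L$. This is smaller than any flexible capacity and than the sum of any two partner capacities. It must therefore be a single plant of $p_l$. The flows of $q'$ in $f_l$, $p_l$ and the counters then tend to $t_0-s_l$, $s_l$ and $y$. Hence $W(q')-W(q)\to\theta T_l(t_0,y)>0$, which contradicts (10).

*The flexible plant produces $g$.* Then $q'$ has the same plants as $q$, and
$$E(q')-E(q)=\sum_{i=0}^k(r_g-r_i)\iota'_i .$$
This is negative unless $q'=q$, which is again a contradiction. *Q.E.D.*

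### Proof of Corollary 1

Apply Proposition 1 to an undecidable class of equations with a fixed number of unknowns and a fixed degree bound. The number $\omega_0=2^{-1/(k+1)}$ has degree $k+1$, by Eisenstein's criterion. So $\mathcal T(\omega_0)$ is a computable algebraic table in which $g$ is used, or needed, at some endowment exactly when $D$ is solvable. This gives (i). The neighborhood $\Omega$ contains rational numbers, which gives (iii).

For $P\le\bar P$, only finitely many vectors of plant numbers occur. The statement that $g$ is used, or needed, at some $P\le\bar P$ is then a first-order sentence with algebraic coefficients. By Tarski's theorem, a computable $\bar P$ would contradict (i). This gives (ii). *Q.E.D.*

### Proof of Proposition 2

**STEP #1 (the modified table).** Repeat the proof of Lemma 1 with $\omega=1$, allowing the variables $y',y''$ to be real. Part (a) used only the integrality of the $w_{ij}$ and of $y_k$, which we call the *integer counters*. Part (b) holds with real $y',y''\ge1$.

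For each integer counter $i$, add a *companion* coordinate $y_{i^*}$ and the test $1+t(y_{i^*}-\frac34)$. Count these tests in $L$ before setting $B=8L$.

Delete the bulk good and keep the test goods of Table 1. Each coordinate of $y$ is a good with size range $[\frac12,1]$ and $v=1$. Companions have $(\gamma,r,K)=(3,1,\frac14)$, and all other counters have $(\gamma,r,K)=(1,5,4)$. Define $V$ by (4), choosing $\theta$ and $\varepsilon$ as before. All data are rational and $V$ is positive definite.

The test goods share one resource. Each integer counter shares a resource with its companion. Every other counter has a resource of its own.

**STEP #2 (proof of (i)).** Let $q$ be efficient with $q_g>0$. Step #2 of Proposition 1 moves flow only among test goods, so it applies unchanged. All tests hold and $t\ge B-1$. In particular, $y_{i^*}\ge\frac34-\frac1t>\frac12$ for each companion.

Suppose that an integer counter is fractional. Moving a small flow to it from its companion raises return, since $5>1$. It also lowers risk, by the derivative bound in Step #3 of Proposition 1 with $P$ the sum of the endowments. So the integer counters lie in $\mathbb N$, and $D$ has a solution.

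**STEP #3 (proof of (ii)).** Take a strict solution $(t,y)$ of the tests, with $t\in(B-1,B)$ and all companions equal to $\frac78$. Let $q$ allocate $y$ to the counters and companions, $t$ to $g$, and nothing to the other goods. Choose the endowments accordingly. We determine the portfolios of maximal return, one resource at a time.

For an integer counter and its companion, return equals the endowment minus a loss. The loss is four times the counter's idle capacity, plus $\frac14$ per companion plant. With no companion plant it is at least $4\cdot\frac18=\frac12$. Its minimum is thus $\frac14$, attained only at the flows $(y_i,\frac78)$.

For the test goods, return is $3t-I$, and $I\ge B-t$. Equality holds exactly when total capacity is $B$ and all idle capacity is flexible. By the capacity count in Step #5 of Proposition 1, the portfolios of maximal return are therefore $q$ and its replacements $q^1,\dots,q^L$. Moreover, $V(q^l)-V(q)=\varepsilon\theta T_l(t,y)>0$.

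Any utility maximizer $q_\lambda$ satisfies $V(q_\lambda)\le V(q)$ and $E(q_\lambda)\ge E(q)-\frac\lambda2V(q)$. By upper semicontinuity, every limit point as $\lambda\to0$ has maximal return and risk at most $V(q)$. It therefore equals $q$. By compactness, all maximizers contain $g$ when $\lambda$ is small.

The final statements follow because utility maximizers are efficient, and because the size of the table depends only on the number of unknowns and the degree bound. *Q.E.D.*

### Proof of Proposition 3

Put $\rho_i=r_i-K_i/b_i$ and $I(q)=\sum_i(K_i/b_i)\iota_i(q)$, so that $E=\rho^Tq-I$. This formula defines $I$ for all real $q$. The function $I$ is nonnegative, bounded, lower semicontinuous, and $b_i$-periodic in $q_i$.

**STEP #1 (large endowments).** Let $\bar q(P)$ maximize $\rho^Tq-\frac\lambda2V(q)$ subject to $q\ge0$ and $\sum_iq_i=P$. Let $\kappa(P)\ge0$ be the multipliers of $q\ge0$. For each support, the optimality conditions have a solution that is affine in $P$ and valid on an interval. We can thus compute a threshold beyond which $\bar q(P)=Ph+h'$ and $\kappa(P)$ are affine, together with their algebraic coefficients.

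Expanding around $\bar q$ shows that maximizing utility amounts to minimizing
$$\Psi(q)=\tfrac\lambda2V(q-\bar q)+\kappa^Tq+I(q).$$
Let $S=\{i:h_i>0\}$, so that $\sum_{i\in S}h_i=1$. Let $Z$ be the set of goods with $\kappa_i(P)\to\infty$. Then $\kappa$ vanishes on $S$ and $\bar q$ vanishes on $Z$. For the other goods, both $\bar q_i$ and $\kappa_i$ are constant.

For large $P$, moving the flows of $\bar q$ outside $S$ to one good in $S$ gives a portfolio with $\Psi\le C$, where $C$ is a computable constant. Every point with $\Psi\le C$ lies within a computable distance of $\bar q$ and satisfies $\kappa_iq_i\le C$. Beyond a computable $P_1$, we may therefore set $q_Z=0$ and allow $q_S$ to be any real vector, without changing the optimal solutions. If $g\in S$, the answer is yes. Assume that $g\notin S$.

**STEP #2 (a periodic problem).** The modified problem depends on $P$ only through $\zeta=\bar q_S(P)$, its resource constraint being $\sum_i(q_i-\bar q_i)=0$. It makes sense for every $\zeta\in\mathbb R^S$, with optimal value at most $C$. Let $Y$ be the set of $\zeta$ for which all its solutions contain $g$.

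The set $Y$ is invariant under $\Gamma=\prod_{i\in S}b_i\mathbb Z$. Its intersection with a fundamental box of $\Gamma$ has a computable first-order description, because only a known bounded set of $q$ matters there.

If $\zeta\in Y$, then $Y$ contains all nearby points with the same coordinate sum. Indeed, such a change leaves the feasible set fixed, and it changes $\Psi$ uniformly little on bounded sets. The minimum of $\Psi$ on the closed set $\{q_g=0\}$ is attained and exceeds the overall minimum. This strict inequality persists.

**STEP #3 (the decision).** By Kronecker's theorem, the closure of $\{\bar q_S(P):P\ge P_1\}+\Gamma$ is $\mathcal C=h'_S+\mathcal H+\Gamma$, where $\mathcal H$ is the smallest rational subspace containing $h_S$. We compute $\mathcal H$ by expanding $h_S$ in a basis of a number field containing its entries. The set $\mathcal C$ meets the fundamental box in finitely many computable affine pieces. Tarski's theorem therefore decides whether $Y\cap\mathcal C$ is empty.

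If it is empty, no $P\ge P_1$ requires $g$. Otherwise, take $\zeta\in Y\cap\mathcal C$. Choose $P\ge P_1+1$ and $\beta\in\Gamma$ with $\bar q_S(P)+\beta$ close to $\zeta$. Since $\sum_{i\in S}h_i=1$, a small change of $P$ makes the coordinate sums of these two points equal. By Step #2, $\bar q_S(P)\in Y$, so this endowment requires $g$.

Finally, the endowments $P\le P_1$ are decided directly by Tarski's theorem. *Q.E.D.*
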